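# Optimal Anonymization Can Be Made Differentially Private: Tight Bounds for Generalization and Suppression

Claude

*Autonomous unpublished manuscript*

## Abstract

Traditional disclosure avoidance (DA) systems search for the most informative generalization of a dataset that meets a rule such as $k$-anonymity. This paper shows that every such optimizer with disjoint output classes, whatever its rule and objective, becomes $(\epsilon,\delta)$-differentially private when its input counts are lowered by bounded random amounts. The output remains truthful and still meets the rule. If a record has at most $\Lambda$ generalizations, of which at most $w$ are published, no count is lowered by more than $O(w\log(2\Lambda)\log(1/\delta)/\epsilon)$. This bound does not depend on $k$, the number of records, or the number of classes. A lower bound shows that the whole product is necessary for black-box conversions. The paper also determines how large $k$ must be. With $d$ binary attributes, a private mechanism can keep 99% of the information in the best $k$-anonymous table when $k$ exceeds a constant multiple of $(d+\log(1/\delta))/\epsilon$. Below a smaller multiple, every private truthful mechanism loses almost all of it on some dataset.

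## 1 Introduction

Generalization and suppression are common ways of publishing confidential microdata. They are *truthful*: each published row describes a real person. They also adapt to the data, keeping detail where the population is dense. Their weakness is that rules such as $k$-anonymity [Sweeney, 2002] do not bound what a release reveals. The search for an informative table can itself leak records [Wong et al., 2007; Cohen, 2022].

Zhu et al. [2023] asked whether traditional DA systems have differentially private (DP) counterparts that behave like the originals, and how these compare with classical DP mechanisms. They randomized cell suppression, swapping and $k$-anonymity, and found the Laplace mechanism preferable. However, the values of $\delta$ they report for these counterparts lie between $0.868$ and $0.999$. This leaves open whether the weakness belongs to those constructions or to traditional DA itself.

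**Contributions.** This paper answers the question for generalization and suppression. (1) It gives one randomization that makes *every* optimal anonymizer differentially private, without modifying the anonymizer, at an additive cost per class (Theorem 1). (2) It proves that this cost is optimal for black-box conversions, jointly in all four of its parameters (Theorem 3). (3) It locates, up to constants, the value of $k$ at which the utility of $k$-anonymity becomes attainable under DP (Theorems 2 and 4). (4) It bounds the disparity of the errors, and shows that privatizing all counts before anonymizing needs exponentially larger error (Propositions 1 and 2).

*More broadly, a curator can choose a partition optimally from the data, subject to hard constraints on every class. The error per class is only a factor $O(\log 2\Lambda)$ larger than for a partition fixed in advance.*

## 2 Problem Setting

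A dataset $D$ is a finite multiset of records from a countable universe $\mathcal X$. A *cell system* $\mathcal G$ is a countable indexed family of subsets of $\mathcal X$, called cells. Each cell is a generalized record, such as "female, aged 30–39, any block". The system has *degree* $\Lambda$ if every $a\in\mathcal X$ lies in at most $\Lambda$ cells. For $d$ attributes with hierarchies of $h$ levels, $\Lambda=h^d$, whatever the sizes of the attribute domains. The number of records of $D$ in cell $g$ is $x_g(D)$.

A *table* is a finitely supported vector $y\in\mathbb N^{\mathcal G}$. It has $y_g$ rows equal to $g$, and it *publishes* $g$ if $y_g>0$. The table

- is *truthful* if $y\le x(D)$ coordinatewise;
- is *$k$-anonymous* if every nonzero entry is at least $k$;
- has *width* $w$ if every $a\in\mathcal X$ lies in at most $w$ published cells.

Width one means that the classes are disjoint. The rows of a truthful table then generalize distinct records, and the other records are suppressed. Larger widths cover the joint release of several tabulations.

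**Definition 1 (Consistent anonymizer).** An *anonymizer* $\mathcal A$ of width $w$ maps each finitely supported *capacity* vector $c\in\mathbb N^{\mathcal G}$ to a table $\mathcal A(c)\le c$ of width $w$. It is *consistent* if
$$\mathcal A(c)\le c'\le c\quad\Longrightarrow\quad \mathcal A(c')=\mathcal A(c).$$

The traditional release is $\mathcal A(x(D))$. Consistency is the independence of irrelevant alternatives of Nash [1950].

The main example is an *optimal anonymizer*. Fix any set of admissible tables of width $w$ that contains the empty table, and any total order on it, both independent of $D$. Let $\mathcal A(c)$ be the best admissible $y\le c$. This map is consistent, because removing losing candidates does not change the winner. Admissibility can express $k$-anonymity, or $\ell$-diversity or $t$-closeness of the published table when cells also specify the sensitive value. The objective need not be additive or have bounded sensitivity.

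**Definition 2 (Conversion).** A *conversion* is a randomized map from datasets $D$ to capacity vectors $c(D)$. It is *$(\epsilon,\delta)$-private for width $w$* if $D\mapsto\mathcal A(c(D))$ is $(\epsilon,\delta)$-DP for every consistent anonymizer $\mathcal A$ of width $w$. It has *error* $T$ if $x_g(D)-T\le c_g(D)\le x_g(D)$ always holds for all $D$ and $g$.

The capacities are used once and kept secret.

## 3 Generalization for Private Data Release

This section reviews the privacy notion and the closest earlier work. All proofs are in Appendix A.

**Differential privacy.** Two datasets are adjacent if one is the other plus one record. Replacing a record takes two such steps, which affects only constants. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP [Dwork et al., 2006] if $\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$. Iterating this inequality gives, for datasets $t$ steps apart and any $[0,1]$-valued $f$,
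$$\mathbb E f(\mathcal M(D))\le e^{\epsilon t}\big(\mathbb E f(\mathcal M(D'))+\delta/\epsilon\big).\tag{1}$$
Throughout, $0<\epsilon\le1$ and $0<\delta\le 1/2$.

**Sampling and thresholding.** For a fixed partition, noisy thresholding works with a threshold of order $\log(1/\delta)/\epsilon$ [Desfontaines et al., 2022]. Li et al. [2012] proved that sampling followed by $k$-anonymization is DP when the generalization is fixed or is itself chosen privately. SafePub [Bild et al., 2018] makes that choice by a private search adapted to each quality measure. Neither result guarantees a table that competes with the best partition for an arbitrary criterion.

**Private optimization.** The exponential mechanism [McSherry and Talwar, 2007] can select among all tables. For a general criterion, its margin grows with the logarithm of their number, hence linearly with the number of classes. DAWA [Li et al., 2014] is the closest predecessor of the present approach. It perturbs the costs of all candidate buckets, keeps them secret, and publishes the cheapest partition. Its proof needs an additive cost of bounded sensitivity, which excludes hard constraints such as $k$-anonymity.

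**Individual charging.** Gupta et al. [2010], Kaplan et al. [2021] and Cohen and Lyu [2023] analyze sequential procedures that charge a record only when it is used. These yield bounds like Theorem 1 for a greedy scan of the cells. A global optimizer has no such sequence of private decisions. Ghazi et al. [2024] showed that sampling turns a one-sided privacy guarantee into a two-sided one. Section 5.2 uses their observation.

**Synthetic data.** One can also anonymize private synthetic data. The method of Ghazi et al. [2025] approximates all counts up to a relative error plus an additive term. For $d$ binary attributes and constant relative error, that term is $\tilde O\big((d\log|D|\log(1/\delta))^{3/2}/\epsilon\big)$. Theorem 2 below needs $O((d+\log(1/\delta))/\epsilon)$, and Theorem 1 has no relative error.

## 4 Analysis Roadmap

Sampling alone does not make an optimal anonymizer private. Take the cells $\{a\}$ and $\{a,b\}$, and maximize the number of published rows, preferring $\{a\}$ in a tie. On many copies of $a$, the larger cell never appears. After one copy of $b$ is added, it appears essentially whenever $b$ is sampled. Thus $\delta$ is at least the sampling rate.

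The mechanisms below therefore give every candidate cell its own noise. A new record raises up to $\Lambda$ counts, so composition is too costly, and the two privacy inequalities need separate arguments. A table cannot become much *more* likely, because it relies on at most $w$ of the raised counts. The difficulty is to show that it cannot become much *less* likely, since the raised counts may enable exponentially many better tables.

Section 5 resolves this and presents two conversions. Section 6 treats fairness, and Section 7 gives the lower bounds.

## 5 Privacy and Error Analysis

The analysis represents each noisy count as the highest point of a Poisson process. A new record then acts like a small increase in intensity. The following lemma controls the effect of that increase.

Call the points of a Poisson process *tokens*, and treat them as distinct even when they share a site. A function $\Phi$ of finite token sets has *bases of size $w$* if every set $V$ has a subset $B(V)$ of at most $w$ tokens such that $\Phi(V')=\Phi(V)$ whenever $B(V)\subseteq V'\subseteq V$.

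**Lemma 1.** *Let $\Phi$ have bases of size $w$. Let $\omega$ and $\sigma$ be independent Poisson processes on finitely many sites, with intensities $\mu$ and $\eta\mu$. Put $q(\omega)=\Pr[\Phi(\omega\cup\sigma)\ne\Phi(\omega)\mid\omega]$. Then, for every integer $j\ge1$,*
$$\mathbb E\,q(\omega)^j\le(2wj\eta)^j.$$

The proof is an exploration argument in the spirit of the switching lemma [Håstad, 1986] and the sampling bounds of Clarkson and Shor [1989].

### 5.1 Differentially Private Anonymization by Discounting

Set
$$L=\lceil\ln(8/\delta)\rceil,\qquad \eta=\frac{\epsilon}{16wL},\qquad s=\Big\lceil\frac{wL}{\epsilon}\Big\rceil,\qquad T=s+\Big\lceil\frac{\ln(2\Lambda^2)}{\ln(1+\eta)}\Big\rceil,$$
and define
$$\lambda_z=\frac{\epsilon}{2\Lambda}\cdot\begin{cases}e^{-\epsilon(s-z)/w},&0\le z\le s,\\ (1+\eta)^{z-s},&z\ge s.\end{cases}$$
The *discounting conversion* draws independent $Z_g\in\mathbb N$ with $\Pr[Z_g>z]=e^{-(\lambda_0+\dots+\lambda_z)}$ and returns
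$$c_g=\max\big\{0,\ x_g(D)-\min\{Z_g,T\}\big\}.$$
Only the at most $\Lambda|D|$ nonempty cells need a draw.

**Privacy analysis.** The following is the main result of the paper.

**Theorem 1.** *On every cell system of degree $\Lambda$, the discounting conversion is $(\epsilon,\delta)$-private for width $w$ and has error*
$$T=O\!\left(\frac{w\,\log(2\Lambda)\,\log(1/\delta)}{\epsilon}\right).$$

For disjoint classes and $d$ hierarchies of bounded height, this is $O(d\log(1/\delta)/\epsilon)$.

**Error analysis.** The error bound holds with probability one, and so do its consequences. Given weights $v_g\ge0$, let $\operatorname{val}(y)=\sum_g v_gy_g$. Let $\mathrm{OPT}_k(D)$ be the largest value of a truthful $k$-anonymous table of width one.

**Corollary 1.** *Run any optimal anonymizer of width $w$ on the discounted counts. The mechanism is $(\epsilon,\delta)$-DP. Its output is always truthful and admissible. It ranks at least as high as every admissible table $y$ with $y_g\le x_g(D)-T$ on its published cells. In particular, the value-maximizing $k$-anonymizer of width one always achieves*
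$$\operatorname{val}\ \ge\ \frac{k}{k+T}\,\mathrm{OPT}_{k+T}(D).$$

The conversion needs one call to the anonymizer, so it preserves efficiency. Consider partitions obtained by recursively splitting cells along $d$ attribute hierarchies. A bottom-up dynamic program maximizes the value by choosing, at each cell, whether to suppress, publish or split it. It uses $O(d\Lambda|D|)$ arithmetic and dictionary operations. With a fixed priority for ties it is consistent: lowering unused capacity preserves the value of each chosen option and cannot raise any other.

### 5.2 Differentially Private Anonymization by Sampling

If a small relative loss is acceptable, the product of logarithms becomes a sum. The second conversion keeps the sampling rate $\beta=1-e^{-\epsilon}$ of Zhu et al. [2023] and adds noise to each cell.

Fix $0<\gamma\le1/2$. Put $\ell=\ln(12\Lambda/\delta)$ and $T'=1+(4\ell/\gamma+2w\ell)/\beta$.

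1. Keep each record independently with probability $\beta$. Let $S_g$ be the sampled count of $g$.
2. Draw independent exponential variables $\xi_g$ of mean $2w$, and set
$$u_g=\big\lfloor(1-\gamma)(S_g+\xi_g-2\ell/\gamma-2w\ell)/\beta\big\rfloor.$$
3. Let $c_g$ be the nonnegative integer in $[(1-2\gamma)x_g(D)-T',\ x_g(D)]$ nearest to $u_g$.

**Privacy and error analysis.**

**Theorem 2.** *On every cell system of degree $\Lambda$, the sampling conversion is $(\epsilon,\delta)$-private for width $w$. It always satisfies $(1-2\gamma)x_g(D)-T'\le c_g\le x_g(D)$, where $T'=O\big((w+1/\gamma)\log(\Lambda/\delta)/\epsilon\big)$.*

## 6 Fairness Analysis

Zhu et al. [2023] call a mechanism $\alpha$-fair when the biases of its counts differ by at most $\alpha$. Here the published cells are random, so the bias of a cell is taken conditionally on its publication.

**Proposition 1.** *Under the discounting conversion, the following hold.*

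1. *Suppose the anonymizer publishes $c_g$ rows in every cell it uses. Then every published count falls short of the true count by between $0$ and $T$, so the mechanism is $T$-fair on published cells.*
2. *For the value-maximizing $k$-anonymizer of width one, every cell of positive weight that is disjoint from the published cells has fewer than $k+T$ records.*

In contrast, publishing a sample gives cell $g$ the bias $-(1-\beta)x_g(D)$ before any suppression. That disparity grows with the largest class.

## 7 Optimality Analysis

In this section, $\kappa>0$ is a sufficiently small absolute constant.

**Black-box conversions.** A conversion may correlate its noise across cells and adapt it to the data in any way. In the worst case, this freedom gains only a constant factor over Theorem 1.

**Theorem 3.** *Let $\delta\le\kappa\epsilon^2$ and $\Lambda\ge(8w^2\ln(1/\delta))^2$. There is a finite cell system of degree $\Lambda$ on which every conversion that is $(\epsilon,\delta)$-private for width $w$ has error*
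$$T=\Omega\!\left(\frac{w\,\log\Lambda\,\log(1/\delta)}{\epsilon}\right).$$

**The threshold for $k$.** The next result is not restricted to black-box mechanisms. Let $\mathcal X=\{0,1\}^d$, and let the cells be the patterns in $\{0,1,*\}^d$, so that $\Lambda=2^d$. Let $v_g$ be the fraction of attributes that $g$ reveals.

**Theorem 4.** *Let $\delta\le\kappa\epsilon^2$ and $\tau=(d+\ln(1/\delta))/\epsilon$. There is an absolute constant $K$ such that:*

1. *If $k\ge K\tau$, some $(\epsilon,\delta)$-DP mechanism always outputs a truthful $\lceil0.99k\rceil$-anonymous table of width one with value at least $0.99\,\mathrm{OPT}_k(D)$.*
2. *If $1\le k\le\kappa\tau$, then for every $(\epsilon,\delta)$-DP mechanism $\mathcal M$ whose outputs are truthful tables of width one, there is a nonempty dataset $D$ with*
$$\mathrm{OPT}_k(D)\ge0.99|D|\qquad\text{and}\qquad\mathbb E\operatorname{val}(\mathcal M(D))\le0.01|D|.$$

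Part 2 does not require the output to be anonymous. It rests on the fact that small classes in high dimension fit their own members too closely. The same effect drives the singling-out attacks of Cohen and Nissim [2020].

**Comparison with classical mechanisms.** Theorem 1 cannot be obtained by first releasing the counts privately, with the Laplace mechanism or any other. This follows from a standard reconstruction argument [Dinur and Nissim, 2003; Kasiviswanathan et al., 2010], included for completeness.

**Proposition 2.** *If a $(1,1/4)$-DP mechanism estimates the count of every pattern in $\{0,1,*\}^d$ with mean squared error at most $T^2$, then $T\ge2^{\Omega(d)}$ as $d\to\infty$.*

## 8 Conclusion

Optimal generalization and suppression can be made differentially private while remaining truthful. The worst-case cost of a black-box conversion is $\Theta(w\log\Lambda\log(1/\delta)/\epsilon)$ records per class in the range of Theorem 3. For $d$ binary attributes, the utility of $k$-anonymity becomes privately attainable at $k=\Theta((d+\log(1/\delta))/\epsilon)$.

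The results have three limits. First, Theorem 3 uses a specially built cell system. For attribute patterns, the best purely additive error is determined only up to a factor $\log(1/\delta)$. Second, the conversions do not cover local recoding in which overlapping classes compete for records, or heuristics that are not consistent, such as the median splits of Mondrian [LeFevre et al., 2006]. Third, swapping preserves margins exactly and needs a different privacy definition [Bailie et al., 2025].

## Ethical Statement

These results do not show that existing $k$-anonymous releases are private. The guarantees need fresh secret noise and a consistent anonymizer. The constants have not been optimized, and the mechanisms have not been evaluated on real data.

## A Missing Proofs

### Proof of Lemma 1

Put $\rho=2wj\eta$. The claim is trivial if $\rho>1$, so assume $\rho\le1$. Let $\sigma_1,\dots,\sigma_j$ be independent copies of $\sigma$. Then $\mathbb E\,q(\omega)^j$ is the probability of the event
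$$\mathcal E=\{\Phi(\omega\cup\sigma_i)\ne\Phi(\omega)\text{ for all }i\le j\}.$$

Condition on $U=\omega\cup\sigma_1\cup\dots\cup\sigma_j$. Call a token *new* if it is not in $\omega$. The intensities are proportional, so the tokens of $U$ are new independently, each with probability $p=j\eta/(1+j\eta)\le j\eta$.

Start with $V=U$ and repeat the following round. Inspect the tokens of $B(V)$ that have not been inspected before. If none is new, stop. Otherwise delete the new ones from $V$.

At all times $\omega\subseteq V$, and at termination $B(V)\subseteq\omega$. If fewer than $j$ tokens were deleted, some $\sigma_i$ is still contained in $V$. Then
$$B(V)\subseteq\omega\subseteq\omega\cup\sigma_i\subseteq V,$$
so $\Phi(\omega)=\Phi(V)=\Phi(\omega\cup\sigma_i)$. Hence $\mathcal E$ implies at least $j$ deletions.

Given any history, the uninspected tokens are still independently new with probability $p$. A round therefore deletes exactly $i\ge1$ tokens with probability at most $\binom wi p^i\le(\rho/2)^i/i!$. Let $\pi_m$ be the largest probability, over all histories, of at least $m$ further deletions. For $m\le0$, $\pi_m=1\le\rho^m$. For $m\ge1$, induction gives
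$$\pi_m\le\sum_{i\ge1}\frac{(\rho/2)^i}{i!}\,\rho^{m-i}=(\sqrt e-1)\rho^m\le\rho^m.$$
Thus $\Pr[\mathcal E]\le\rho^j$. ∎

### Proof of Theorem 1

The error bound follows from the definition of $T$. For privacy, let $D'$ be $D$ plus a record $a$, and let $C$ be the set of cells containing $a$. Write $x_g=x_g(D)$. The capacities outside $C$ have the same law under both datasets and are independent of those in $C$, so condition on them. Let $P$ and $P'$ be the resulting output laws.

**Step 1: tokens.** Create a site $(g,j)$ for each $g\in C$ and $1\le j\le x_g$. Its *depth* is $z=x_g-j$. For a token set $V$, let $c_g(V)$ be the largest $j$ such that $(g,j)$ holds a token, or $0$ if there is none. Complete $c(V)$ with the fixed capacities outside $C$, and put $\Phi(V)=\mathcal A(c(V))$.

The table $\Phi(V)$ publishes at most $w$ cells of $C$. Let $B(V)$ consist of one highest token from each. If $B(V)\subseteq V'\subseteq V$, then $\Phi(V)\le c(V')\le c(V)$, and consistency gives $\Phi(V')=\Phi(V)$. So $\Phi$ has bases of size $w$.

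Let $\omega$ and $\omega'$ be Poisson processes with intensities $\lambda_z$ and $\lambda_{z+1}$ at each site of depth $z$. Let $Q$ and $Q'$ be the laws of $\Phi(\omega)$ and $\Phi(\omega')$. For $1\le j\le x_g$,
$$\Pr[c_g(\omega)<j]=e^{-(\lambda_0+\dots+\lambda_{x_g-j})}=\Pr[x_g-Z_g<j].$$
Thus $Q$ is the output law on $D$ when the noise is not truncated at $T$. Moreover,
$$\sum_{z=s}^T\lambda_z\ge\frac{\epsilon}{2\Lambda\eta}(2\Lambda^2-1)\ge8L\Lambda\ge L+\ln\Lambda.$$
Truncation therefore affects some cell of $C$ with probability at most $e^{-L}$.

In the same way, the untruncated capacities on $D'$ are given by $\omega'$ together with the extra sites $(g,x_g+1)$. These have total intensity at most $\Lambda\lambda_0\le e^{-L}$. In total variation,
$$d_{\rm TV}(P,Q)\le e^{-L},\qquad d_{\rm TV}(P',Q')\le2e^{-L}.\tag{2}$$

**Step 2: no output becomes much more likely.** Obtain $\omega$ from $\omega'$ by keeping each token of depth $z$ independently with probability $\lambda_z/\lambda_{z+1}\ge e^{-\epsilon/w}$. Given $\omega'$, all of $B(\omega')$ is kept with probability at least $e^{-\epsilon}$, and then $\Phi(\omega)=\Phi(\omega')$. Hence, for every event $E$,
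$$Q'(E)\le e^\epsilon Q(E).\tag{3}$$

**Step 3: few outputs become much less likely.** Write $\omega'=\omega\cup\sigma_{\rm top}\cup\sigma_{\rm deep}$ with independent parts. The last two have intensity $\lambda_{z+1}-\lambda_z$ at depths $z<s$ and $z\ge s$, respectively.

The total intensity of $\sigma_{\rm top}$ telescopes to at most $\Lambda\lambda_s=\epsilon/2$. So this process is empty with probability at least $e^{-\epsilon/2}$.

The process $\sigma_{\rm deep}$ has intensity $\eta\lambda_z$. It can be realized as a subset of a process $\sigma$ with intensity $\eta\lambda_z$ at all depths. If $\Phi(\omega\cup\sigma)=\Phi(\omega)$, then
$$\Phi(\omega\cup\sigma)\le c(\omega)\le c(\omega\cup\sigma_{\rm deep})\le c(\omega\cup\sigma),$$
and consistency gives $\Phi(\omega\cup\sigma_{\rm deep})=\Phi(\omega)$. With $q$ as in Lemma 1, it follows that
$$\Pr[\Phi(\omega')=\Phi(\omega)\mid\omega]\ge e^{-\epsilon/2}(1-q(\omega)).$$

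Lemma 1 with $j=L$ gives $\mathbb E\,q^L\le(\epsilon/8)^L$. By Markov's inequality, $q\le e\epsilon/8$ except with probability $e^{-L}$. Since $1-e\epsilon/8\ge e^{-\epsilon/2}$ for $\epsilon\le1$,
$$Q'(E)\ge e^{-\epsilon}\big(Q(E)-e^{-L}\big).\tag{4}$$

Combining (2), (3) and (4) gives both privacy inequalities between $P$ and $P'$, with additive term at most $(2+2e)e^{-L}\le\delta$. Averaging over the capacities outside $C$ completes the proof. ∎

### Proof of Corollary 1

Privacy follows from Theorem 1, and truthfulness from $\mathcal A(c)\le c\le x(D)$. Every competitor in the statement satisfies $y\le c$, so the optimizer considers it. For the last claim, take a table attaining $\mathrm{OPT}_{k+T}(D)$ and remove $T$ rows from each class. The result is a $k$-anonymous competitor, and each class keeps at least a fraction $k/(k+T)$ of its rows. ∎

### Proof of Theorem 2

The error bound holds by Step 3 of the conversion and $\beta\ge\epsilon/2$.

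For a binomial variable $S$ with mean $m$, $\mathbb E e^{\theta S}\le\exp(m(e^\theta-1))$. Taking $\theta=\ln(1+\gamma)$ and $\theta=-\gamma$ gives
$$\Pr\big[|S-m|>\gamma m+2\ell/\gamma\big]\le2e^{-\ell}.$$
Also $\Pr[\xi_g>2w\ell]=e^{-\ell}$. Outside these events, $u_g$ lies in the interval of Step 3, so $c_g=\max\{u_g,0\}$.

Let $D'$ be $D$ plus a record $a$, and let $C$ be the set of cells containing $a$. On both datasets, replace $c_g$ by $\max\{u_g,0\}$ for $g\in C$. Each output law changes by at most $3\Lambda e^{-\ell}=\delta/4$ in total variation.

Condition on the sample of $D$ and on the noise outside $C$. This fixes the capacities outside $C$, identically for both datasets. Let $P_0$ and $P_1$ be the modified output laws when $a$ is absent from the sample and present in it. The law on $D$ is $P_0$, and the law on $D'$ is $(1-\beta)P_0+\beta P_1$.

Fix a possible output $y$, and let $W$ be the set of its published cells in $C$, so $|W|\le w$. Suppose that the noise $\xi$ produces $y$ when $a$ is present. Remove $a$ and use the noise $\xi+\mathbf 1_W$. The capacities of the published cells are unchanged, and no other capacity increases. By consistency, the output is again $y$. This translation multiplies the noise density by $e^{-|W|/(2w)}\ge1/2$. Hence $P_1\le2P_0$.

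As in Ghazi et al. [2024], this one-sided bound gives
$$e^{-\epsilon}P_0\le(1-\beta)P_0+\beta P_1\le(1+\beta)P_0\le e^\epsilon P_0.$$
Averaging and undoing the modification costs at most $(1+e)\delta/4\le\delta$. ∎

### Proof of Proposition 1

In part 1, a published count equals $c_g\in[x_g(D)-T,\,x_g(D)]$, so all conditional biases lie in $[-T,0]$. In part 2, a cell with at least $k+T$ records has capacity at least $k$. Adding it to the table would preserve admissibility and increase the value, contradicting optimality. ∎

### Proof of Theorem 3

The proof builds a system in which any error vector looks independent and identically distributed on the cells of a random record. A consistent anonymizer can estimate that distribution from other cells, and then probe the record where the distribution rises steeply.

Put
$$\ell=\ln(1/\delta),\qquad t=\Big\lfloor\frac{\ell}{8\epsilon}\Big\rfloor,\qquad J=\Big\lfloor\frac{w\ln\Lambda}{12}\Big\rfloor.$$
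For small $\kappa$, both $t$ and $J$ are positive. Suppose a private conversion has error $T<Jt$. It suffices to derive a contradiction.

For $0\le i\le J$, set $z_i=it-1$ and $p_i=\Lambda^{-1/2}e^{6i/w}$, so that $p_J\le1$. By Hoeffding's inequality, there is an integer $R$ with the following property. For every distribution on $\{0,\dots,Jt-1\}$, the empirical distribution function of $R$ independent draws is uniformly within $p_0/(2w)$ of the true one, except with probability $\delta$.

Below, $M\to\infty$ while all these parameters stay fixed.

**Step 1: the cell system.** Take $M$ cells and $\lceil M^{3/2}\rceil$ points. Give each point an independent uniform tuple in $[M]^\Lambda$, and put it in the cells listed in its tuple. For $Z\in\{0,\dots,Jt-1\}^M$, let $\nu_Z$ be the empirical distribution of its entries. With probability tending to one:

- **(a)** every cell has between $\sqrt M$ and $2\Lambda\sqrt M$ points;
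- **(b)** uniformly over all $Z$, the values of $Z$ along the tuple of a uniformly random point have a law within $o(1)$ of $\nu_Z^{\otimes\Lambda}$ in total variation.

Property (a) follows from the Chernoff bound. For (b), fix $Z$ and a sequence of $\Lambda$ values. By Hoeffding's inequality, the fraction of points showing that sequence deviates from its mean by more than $M^{-1/8}$ with probability at most $2e^{-2M^{5/4}}$. There are only $(Jt)^{M+\Lambda}$ such choices. Fix a system satisfying (a) and (b).

**Step 2: the datasets and the anonymizer.** Draw the following independently:

- a dataset $D$ in which the multiplicities of the points are independent and uniform on $[M]$;
- a uniform point $a$;
- $R$ independent uniform cells, called *probes*;
- for each $0\le i<J$, a list $\mathcal L_i$ of independent uniform elements of $[\Lambda]^w$, whose length is Poisson with mean $m_i=\ell/(4e^2p_i^w)$.

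Each list entry selects $w$ positions in the tuple of $a$, and hence at most $w$ cells containing $a$. Let $D'$ be $D$ plus $t$ copies of $a$.

By (a), each cell meets at most $2\Lambda^2\sqrt M$ cells. So with probability $1-o(1)$, the probes are pairwise disjoint and disjoint from all cells containing $a$. If this fails, let $\mathcal A\equiv0$. Otherwise define $\mathcal A(c)$ as follows, treating the numbers $x_g=x_g(D)$ as constants of the anonymizer.

1. Publish $c_h$ rows for every probe $h$. Let $\hat F(z)$ be the fraction of probes with $x_h-c_h\le z$.
2. Find the least $i\in\{0,\dots,J-1\}$ with $\hat F(z_{i+1})\ge p_{i+1}$. Stop if there is none.
3. Call a cell $g\ni a$ *active* if $c_g\ge x_g-z_i$. Find the first entry of $\mathcal L_i$ whose cells are all active. If there is one, publish $x_g-z_i$ rows for each of its cells.

The counts in item 3 are positive for large $M$, by (a). The output is at most $c$ and has width $w$. If $\mathcal A(c)\le c'\le c$, the probe capacities are unchanged, and so is $i$. The chosen entry stays active, and no inactive entry becomes active. Thus $\mathcal A$ is consistent.

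Let $E$ be the event that no cell containing $a$ is published. Let $\pi$ and $\pi'$ be its probabilities on $D$ and $D'$, averaged over all the random choices. Inequality (1) holds for each fixed choice, and $\delta/\epsilon\le\delta^{1/2}$. Hence
$$\pi\le\delta^{-1/8}\big(\pi'+\delta^{1/2}\big).\tag{5}$$

**Step 3: reduction to independent noise.** Let $Z=x(D)-c(D)$ and $Z'=x(D')-c(D')$. On $D$, a cell $g\ni a$ is active exactly when $Z_g\le z_i$. On $D'$, it is active exactly when $Z'_g\le z_i+t=z_{i+1}$. The probes do not contain $a$, so they read entries of $Z$ on $D$ and entries of $Z'$ on $D'$.

The vector $Z$ is independent of $a$. The laws of $(D',a)$ and $(D,a)$ are within $t/M$ in total variation, so the same holds for $(Z',a)$ and $(Z,a)$. The probes and lists are independent of both pairs.

By (b), up to an additive $o(1)$, each of $\pi$ and $\pi'$ can therefore be computed in the following model. First draw a random distribution $\nu$ on $\{0,\dots,Jt-1\}$. Then draw the $R$ probe values and the $\Lambda$ values along the tuple of $a$ independently from $\nu$.

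**Step 4: the contradiction.** Fix $\nu$, with distribution function $F$. Since $\hat F(z_0)=0$ and $\hat F(z_J)=1$, the index $i$ exists, and it satisfies $\hat F(z_i)<p_i$. Except with probability $\delta$, the choice of $R$ gives
$$F(z_i)\le p_ie^{1/w},\qquad F(z_{i+1})\ge p_{i+1}e^{-1/w}=p_ie^{5/w}.$$

Condition on such probe values. Let $Y$ and $Y'$ be the fractions of the $\Lambda$ other draws that are at most $z_i$ and at most $z_{i+1}$. By the Chernoff bounds, each of the inequalities
$$Y\le p_ie^{2/w},\qquad Y'\ge p_ie^{4/w}$$
fails with probability at most $\exp(-\sqrt\Lambda/(8w^2))\le\delta$.

Given the draws, the number of fully active list entries is Poisson. When the inequalities hold, its mean is $m_iY^w\le\ell/4$ on $D$, and $m_i(Y')^w\ge e^2\ell/4\ge\ell$ on $D'$. Therefore
$$\pi\ge(1-2\delta)\delta^{1/4}-o(1),\qquad\pi'\le3\delta+o(1).$$
Letting $M\to\infty$ in (5) gives $(1-2\delta)\delta^{1/4}\le3\delta^{7/8}+\delta^{3/8}$, which is false for $\delta\le\kappa$. The $o(1)$ terms do not depend on the conversion, so one sufficiently large $M$ works for all conversions. ∎

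### Proof of Theorem 4

**Part 1.** Use Theorem 2 with $w=1$, $\gamma=1/300$ and the value-maximizing $\lceil0.99k\rceil$-anonymizer. Here $T'=O(\tau)$, so $T'\le\gamma k$ when $K$ is large enough. Let $y$ attain $\mathrm{OPT}_k(D)$. On each of its published cells,
$$c_g\ge(1-2\gamma)y_g-\gamma k\ge0.99\,y_g.$$
The table $(\lceil0.99y_g\rceil)_g$ is therefore admissible and at most $c$, and the output has at least its value.

**Part 2.** Suppose first that $\epsilon k\le\frac14\ln(1/\delta)$. Let $D$ be $k$ copies of one record, so that $\mathrm{OPT}_k(D)=|D|$. On the empty dataset, a truthful table is empty. By (1), $\mathcal M(D)$ is nonempty with probability at most $e^{\epsilon k}\delta/\epsilon\le\delta^{1/4}\le0.01$.

Otherwise $\epsilon k\ge1$ and $\epsilon k\le\kappa d+4\kappa\epsilon k$, so $\epsilon k\le2\kappa d$. Put
$$t=\lceil1/\epsilon\rceil,\qquad r=\lceil k/t\rceil\le4\kappa d,\qquad p=1/\sqrt{rd}.$$
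Draw $a_1,\dots,a_r\in\{0,1\}^d$ with independent Bernoulli$(p)$ coordinates. Let $D$ contain $t$ copies of each, so that $|D|=rt\ge k$. One class containing all records can reveal every attribute on which they are all zero. Hence
$$\mathbb E\,\mathrm{OPT}_k(D)\ge(1-rp)|D|\ge(1-2\sqrt\kappa)|D|.\tag{6}$$

For a table $y$ of width one, let $f_y(a)=v_g$ if $a$ lies in a published cell $g$, and $f_y(a)=0$ otherwise. Truthfulness gives $\operatorname{val}(y)\le t\sum_i f_y(a_i)$.

Let $D_{-i}$ be $D$ without the $t$ copies contributed by $a_i$. The table $y=\mathcal M(D_{-i})$ is independent of $a_i$. It publishes fewer than $r$ cells, since they are disjoint and each contains a record. At most one of them contains the all-zero point. If that cell reveals $j$ attributes, it contributes $(j/d)(1-p)^j\le1/(pd)$ to $\mathbb E[f_y(a_i)\mid y]$. Every other published cell fixes some attribute to $1$ and contributes at most $p$. Thus
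$$\mathbb E f_{\mathcal M(D_{-i})}(a_i)\le rp+\frac1{pd}=2\sqrt{r/d}\le4\sqrt\kappa.$$

Apply (1) for fixed $a_1,\dots,a_r$, using $\epsilon t\le2$ and $\delta/\epsilon\le\kappa$. Averaging and summing over $i$ gives
$$\mathbb E\operatorname{val}(\mathcal M(D))\le e^2(4\sqrt\kappa+\kappa)|D|.\tag{7}$$

The quantities $|D|-\mathrm{OPT}_k(D)$ and $\mathbb E[\operatorname{val}(\mathcal M(D))\mid D]$ are nonnegative. By (6) and (7), their sum has mean at most $0.01|D|$ for small $\kappa$. Some dataset therefore makes both at most $0.01|D|$. ∎

### Proof of Proposition 2

Let the histogram $b$ of the dataset be uniform on $\{0,1\}^{\mathcal X}$. The pattern counts are $Hb$, where $H$ is the $d$-th tensor power of the matrix with rows $(1,0)$, $(0,1)$ and $(1,1)$. The matrix $H^\top H$ has eigenvalues $3^j$ with multiplicities $\binom dj$.

Let $\Pi$ be the projection onto the eigenspaces with $j\ge0.4d$. By Hoeffding's inequality, $I-\Pi$ has rank at most $2^de^{-0.02d}$. From the released estimates $\hat x$, form
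$$\hat b=\Pi H^+\hat x+\tfrac12(I-\Pi)\mathbf 1,$$
where $H^+$ is the pseudoinverse. Then $\hat b-b$ is the orthogonal sum of $\Pi H^+(\hat x-Hb)$ and $(I-\Pi)(\frac12\mathbf 1-b)$. Since $\|\Pi H^+\|^2\le3^{-0.4d}$,
$$2^{-d}\,\mathbb E\|\hat b-b\|^2\le(3^{0.6}/2)^d\,T^2+\tfrac14e^{-0.02d}.$$

Under $(1,1/4)$-DP, every guess of a coordinate of $b$ is wrong with probability at least $(3/4)/(1+e)>1/5$. Rounding $\hat b$ gives such a guess, so the left side is at least $1/20$. Since $3^{0.6}<2$, it follows that $T\ge2^{\Omega(d)}$. ∎
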